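\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\bm{x}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\w}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\p}{\bm{p}}
\newcommand{\g}{\bm{g}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\W}{\bm{W}}
\newcommand{\V}{\bm{V}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\br}{\bar{\bm{r}}}
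\newcommand{\I}{\mathcal{I}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Neural Collapse without Labels under Gradient Flow\\ on Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a two-layer ReLU classifier is known to exhibit Neural Collapse (NC) on orthogonally separable data, provided that the initialization is small and suitably aligned. In this paper, we ask how much of this is due to the labels. We keep the network and the margin loss, and replace every label by the input itself. We prove that, from a random initialization of any scale, the features still collapse onto orthogonal rays, one for each hidden class, and that the neurons converge to the same max-margin directions as under supervision. One labeled example per class then recovers the fully supervised limit exactly, as a function on the whole input space. The cost of removing the labels appears in the width. With tied Gaussian initialization of scale $\epsilon$, about $m^{\beta}\log n$ neurons suffice for $n$ samples in any dimension, where $m$ is the smaller of the class imbalance ratio and $\log(1/\epsilon)$, and $\beta=\kappa^{-2}-1$ for a one-versus-rest margin $\kappa$. We show that the exponent $\beta$ is optimal. In particular, small initialization, which drives NC in the supervised analysis, can prevent it when labels are absent.
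\end{abstract}

\section{Introduction}
\emph{Neural Collapse} (NC)~\citep{papyan} refers to the simple geometry that the last-layer features of a classifier acquire late in training. Much of its theory treats the features as free variables~\citep{mixon,zhu}, so that the labels are the only possible source of structure. Convergence results that involve the inputs are more recent~\citep{jacot,mzv}. In particular, Min, Zhu and Vidal~\citep{mzv}, building on~\citep{phuong,mmv}, study gradient flow (GF) on two-layer ReLU networks for \emph{orthogonally separable} data, whose inputs are positively correlated within a class and negatively correlated across classes. They establish three properties of the limit:
\begin{enumerate}[leftmargin=*,itemsep=0cm]
\item \emph{Intra-class directional collapse}: the features of each class lie on one ray;
\item \emph{Orthogonal class means}: the rays of different classes are orthogonal;
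\item \emph{Projected self-duality}: the output layer is determined by these rays.
\end{enumerate}
Their setting has a peculiarity: the class structure enters twice, once through the labels and once through the signs of the input correlations. It is therefore natural to ask which of the two causes the collapse. \emph{Would GF learn the same hidden layer if it never saw a label?}

Self-supervised networks are observed to cluster by semantic class~\citep{benshaul}. Recent explanations compare contrastive losses with supervised surrogates and describe their minimizers~\citep{luthra25,wang26}, or bound the few-shot error in terms of a weaker form of collapse~\citep{luthra25,luthra26}. We are not aware of a proof that label-free training of a network converges to exact NC, or to the representation that supervised training selects.

\myparagraph{Paper contributions} We replace the margin $y_if(\x_i)$ in the exponential or logistic loss by $\ip{\x_i}{f(\x_i)}$, and use no augmentations, negative pairs or regularization. Our results are as follows:
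\begin{enumerate}[leftmargin=*,itemsep=0cm]
\item Theorem~\ref{thm_nc} shows that, once each hidden class has one specialized neuron, the whole network converges to an NC solution. This holds for any number of classes and any initialization scale, with no condition on the other neurons. The limiting neuron directions are those of~\citep{mzv}, and one label per class reproduces the supervised predictor (Corollary~\ref{cor_oneshot}).
\item Theorem~\ref{thm_width} shows that GF creates the required neurons from a random initialization. For fixed separation constants and input norms, the width is independent of the dimension and nearly logarithmic in the sample size, up to a factor that is large only if the classes are imbalanced and the initialization is small.
\item Theorem~\ref{thm_lower} shows that the exponent of this factor is optimal. On the datasets that witness this, a constant number of neurons is enough when labels are available.
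\end{enumerate}
In summary, on orthogonally separable data the inputs alone determine the collapsed geometry, while labels can reduce the width needed to reach it.

\myparagraph{Notations} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $[N]=\{1,\dots,N\}$, $\sigma(z)=\max\{z,0\}$ and $\log_+z=\sigma(\log z)$. Vector inequalities are entrywise. For nonzero inputs $\x_1,\dots,\x_n\in\R^D$, we let $\hx_i=\x_i/\|\x_i\|$, $X_{\min}=\min_i\|\x_i\|$ and $X_{\max}=\max_i\|\x_i\|$.

\section{Preliminaries}\label{sec_prelim}
\myparagraph{Orthogonally separable data with hidden classes} The learner receives only $\x_1,\dots,\x_n$. The partition below is used in the analysis and never in training.
\begin{assumption}[Orthogonal separability]\label{assump_data}
There are $\mu\in(0,1]$ and a partition of $[n]$ into nonempty classes $\I_1,\dots,\I_K$, $K\geq1$, such that $\ip{\hx_i}{\hx_{i'}}\geq\mu$ if $i,i'$ lie in the same class, and $\ip{\hx_i}{\hx_{i'}}\leq-\mu$ otherwise.
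\end{assumption}
Let $n_k=|\I_k|$, and let $y_{ik}=1$ if $i\in\I_k$ and $y_{ik}=-1$ otherwise. Expanding the squared norm of a sum of one $\hx_i$ per class gives $K\leq1+1/\mu$. Let $\cone_k$ be the convex cone generated by class $k$. If $\z=\sum_{i\in\I_k}c_i\hx_i$ with $c_i\geq0$, we call $S=\sum_ic_i$ the \emph{mass} of this combination. Then
\begin{equation}\label{eq_cone}
\|\z\|\leq S,\qquad y_{ik}\ip{\hx_i}{\z}\geq\mu S\geq\mu\|\z\|,\quad\forall i\in[n].
\end{equation}
As in~\citep{mzv}, let $\gamma_k=\max_{\|\bu\|=1}\min_{i\in\I_k}\ip{\x_i}{\bu}>0$, with maximizer $\bu_k$. The vector $\gamma_k\bu_k$ is the point of least norm in the convex hull of class $k$, so $\bu_k\in\cone_k$.

\myparagraph{Two-layer ReLU network and label-free loss} Let $\btheta=\{\W,\V\}$, where $\W=[\w_1,\dots,\w_h]$ and $\V=[\bv_1,\dots,\bv_h]$ are in $\R^{D\times h}$. The feature of $\x$ is $\bphi_{\btheta}(\x)=\sigma(\W^\top\x)$, and the output is $f(\x;\btheta)=\V\bphi_{\btheta}(\x)$. The loss is
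\begin{equation}\label{eq_loss}
\mathcal{L}(\btheta)=\sum_{i=1}^n\ell(q_i),\qquad q_i=\ip{\x_i}{f(\x_i;\btheta)},
\end{equation}
with $\ell(q)=e^{-q}$ or $\ell(q)=2\log(1+e^{-q})$. For both choices, $\lambda_i:=-\ell'(q_i)$ satisfies
\begin{equation}\label{eq_lambda}
e^{-\sigma(q_i)}\leq\lambda_i\leq2e^{-q_i},\qquad\text{and}\quad\lambda_i\leq1\ \text{ if }q_i\geq0.
\end{equation}

\myparagraph{Gradient flow} A \emph{solution} is a locally absolutely continuous curve $\btheta(t)$, $t\geq0$, with $\ddt\btheta\in-\partial\mathcal{L}(\btheta)$ almost everywhere, where $\partial$ is the Clarke subdifferential~\citep{clarke}. Put $\nu_i=\lambda_i\|\x_i\|^2>0$. By the chain rule, for almost every $t$ there are $\xi_{ij}\in\partial\sigma(\ip{\hx_i}{\w_j})\subseteq[0,1]$ such that
\begin{equation}\label{eq_gf}
\ddt\bv_j=\sum_{i=1}^n\nu_i\,\sigma(\ip{\hx_i}{\w_j})\,\hx_i,\qquad
\ddt\w_j=\sum_{i=1}^n\nu_i\,\xi_{ij}\ip{\hx_i}{\bv_j}\,\hx_i.
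\end{equation}
Since $\sigma(\ip{\hx_i}{\w_j})=\xi_{ij}\ip{\hx_i}{\w_j}$, we have
\begin{equation}\label{eq_tied}
\ddt\|\w_j-\bv_j\|^2=-2\sum_{i=1}^n\nu_i\xi_{ij}\ip{\hx_i}{\w_j-\bv_j}^2\leq0.
\end{equation}
In particular, a \emph{tied} initialization $\V(0)=\W(0)$ stays tied. In that case \eqref{eq_gf} is a locally Lipschitz differential equation of linear growth, with a unique global solution.

\myparagraph{Specialized neurons} We say that neuron $j$ is \emph{specialized to class $k$} if $y_{ik}\ip{\x_i}{\w_j}>0$ for all $i\in[n]$ and $\ip{\x_i}{\bv_j}>0$ for all $i\in\I_k$. While this holds, both derivatives in \eqref{eq_gf} lie in $\cone_k$, so by \eqref{eq_cone} none of these quantities decreases. Hence a specialized neuron remains specialized forever.

\begin{remark}
For tied weights, $q_i=\|\bphi_{\btheta}(\x_i)\|^2$. This is the ``goodness'' of the Forward-Forward algorithm~\citep{hinton}, used here without negative data, and \eqref{eq_gf} is a modulated Hebbian rule, as noted in~\citep{terres}. The loss then depends only on the lengths of the features. No term in it rewards a small or a large angle between two of them.
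\end{remark}

\section{Main results: Neural Collapse without Labels}\label{sec_main}
\myparagraph{The limit} Our first theorem is deterministic and allows an arbitrary, untied initialization.
\begin{theorem}[Label-free NC]\label{thm_nc}
Let Assumption~\ref{assump_data} hold, and let $\btheta(t)$ be a solution along which every class has a specialized neuron at some time. Then there are unit vectors $\bar\bphi_1,\dots,\bar\bphi_K\geq\bm0$ in $\R^h$ with disjoint supports such that
\begin{equation}\label{eq_limit}
\lim_{t\to\infty}\frac{\W(t)}{\sqrt{\log t}}=\lim_{t\to\infty}\frac{\V(t)}{\sqrt{\log t}}=\sum_{k=1}^K\frac{1}{\gamma_k}\bu_k\bar\bphi_k^\top.
\end{equation}
Consequently, the limit $\bar\btheta=\{\bar\W,\bar\V\}$ satisfies:
\begin{enumerate}[leftmargin=*,itemsep=0cm]
\item (\textbf{Intra-class directional collapse}) $\bphi_{\bar\btheta}(\x_i)=\gamma_k^{-1}\ip{\bu_k}{\x_i}\,\bar\bphi_k$ for all $i\in\I_k$;
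\item (\textbf{Orthogonal class means}) $\ip{\bar\bphi_k}{\bar\bphi_{k'}}=0$ for all $k\neq k'$;
\item (\textbf{Self-duality}) $\bar\V=\bar\W$, and the row space of $\bar\V$ is spanned by the class means.
\end{enumerate}
\end{theorem}
The hypothesis is also necessary for \eqref{eq_limit}, because $\bu_k\in\cone_k$. In Appendix~\ref{app_remarks} we show that $\bar\btheta$ is a global max-margin solution for \eqref{eq_loss}.

\myparagraph{Comparison with supervised NC} Let $\tilde\e_k=\sqrt{K/(K-1)}\,(\e_k-\frac1K\bm1)$ for $K>2$, and let $\tilde\e_1=1$, $\tilde\e_2=-1$ for $K=2$. Under the assumptions of~\citep[Theorem~1 and Proposition~2]{mzv}, supervised GF converges in direction to a network with input layer $\sum_ks_k\bu_k\bar\bphi_k^\top$ and output layer $\sum_ks_k\tilde\e_k\bar\bphi_k^\top$. Here $s_k^2\propto\gamma_k^{-1}$, and the $\bar\bphi_k$ are again some nonnegative orthonormal vectors. Up to a positive factor, that network computes
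\[
f_{\rm sup}(\x)=\sum_{k=1}^K\gamma_k^{-1}\sigma(\ip{\bu_k}{\x})\,\tilde\e_k.
\]
The neuron directions agree with \eqref{eq_limit}. The only difference is that supervision splits the factor $\gamma_k^{-1}$ evenly between the layers, whereas \eqref{eq_limit} places all of it in the features. An output layer built from normalized features, as in weight imprinting~\citep{qi}, therefore gives the same function.
\begin{corollary}[One label per class]\label{cor_oneshot}
In the setting of Theorem~\ref{thm_nc} with $K\geq2$, pick any $i_k\in\I_k$ for each $k$. Then, for every $\x\in\R^D$,
\[
\lim_{t\to\infty}\frac1{\sqrt{\log t}}\sum_{k=1}^K\frac{\ip{\bphi_{\btheta(t)}(\x_{i_k})}{\bphi_{\btheta(t)}(\x)}}{\|\bphi_{\btheta(t)}(\x_{i_k})\|}\,\tilde\e_k=f_{\rm sup}(\x).
\]
\end{corollary}
\begin{proof}
The $\bar\bphi_k$ are nonnegative with disjoint supports, so $\bphi_{\bar\btheta}(\x)=\sum_k\gamma_k^{-1}\sigma(\ip{\bu_k}{\x})\bar\bphi_k$. The normalized feature of $\x_{i_k}$ tends to $\bar\bphi_k$.
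\end{proof}

\myparagraph{Random initialization} A random neuron is usually active on parts of several classes, and a network of moderate width may contain no specialized neuron at time zero. We show that GF produces them. Say that the data have \emph{one-versus-rest margin} $\kappa\in(0,1]$ if for every $k$ there is a unit vector $\bm d_k$ with $y_{ik}\ip{\bm d_k}{\hx_i}\geq\kappa$ for all $i$. Under Assumption~\ref{assump_data} one can always take $\kappa=\mu$, with $\bm d_k$ any normalized input of class $k$. For an initialization scale $\epsilon>0$, define
\[
\beta=\frac1{\kappa^2}-1,\qquad m=\min\Big\{\frac{\max_kn_k}{\min_kn_k},\ 1+\log_+\frac1\epsilon\Big\}.
\]
\begin{assumption}[Tied Gaussian initialization]\label{assump_init}
$\w_j(0)=\bv_j(0)=\epsilon\g_j$, where $\g_1,\dots,\g_h$ are independent standard Gaussian vectors in $\R^D$ and $\epsilon>0$ is arbitrary.
\end{assumption}
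\begin{theorem}[Sufficient width]\label{thm_width}
Let Assumptions~\ref{assump_data} and~\ref{assump_init} hold, with one-versus-rest margin $\kappa$. For every $\eta>0$ there is $C=C(\eta,\mu,\kappa,X_{\min},X_{\max})$ such that, for every $\delta\in(0,1)$, if
\begin{equation}\label{eq_width}
h\geq C\,m^{\beta+\eta}\,\log^{1+\eta}(2n/\delta),
\end{equation}
then the conclusions of Theorem~\ref{thm_nc} hold with probability at least $1-\delta$.
\end{theorem}
\begin{theorem}[The exponent $\beta$ is optimal]\label{thm_lower}
Fix $\kappa\in(0,1)$ and $\eta\in(0,\beta)$. Let $\e_0,\dots,\e_N$ be the standard basis of $\R^{N+1}$, and consider the two classes
\[
\{\x_0=-\e_0\},\qquad\{\x_i=\kappa\e_0+\sqrt{1-\kappa^2}\,\e_i:\ i\in[N]\}.
\]
These unit vectors satisfy Assumption~\ref{assump_data} with $\mu=\kappa^2$ and have one-versus-rest margin $\kappa$. Let Assumption~\ref{assump_init} hold with $\epsilon\leq e^{-N}$, so that $m=N$. If $h\leq m^{\beta-\eta}$, then with probability tending to one as $N\to\infty$, we have $\bphi_{\btheta(t)}(\x_0)=\bm0$ for all $t\geq1/2$.
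\end{theorem}

\myparagraph{The roles of labels and of small initialization} The data of Theorem~\ref{thm_lower} separate three regimes.
\begin{itemize}[leftmargin=*,itemsep=0cm]
\item \emph{With labels and small $\epsilon$}, constant width suffices. Indeed, the binary result of~\citep{mzv} needs only their non-degeneracy condition (their Assumption~3). A balanced initialization with Gaussian input weights and random output signs meets it with probability at least $1-2(3/4)^h$.
\item \emph{Without labels and with $\epsilon=1$}, width $C\log^{1+\eta}N$ suffices.
\item \emph{Without labels and with $\epsilon\leq e^{-N}$}, the critical width is $N^{\beta+o(1)}$.
\end{itemize}
For $K>2$, the supervised analysis of~\citep{mzv} requires a small scale, an additional inequality on the data, and an initial alignment of every neuron with some class. Theorem~\ref{thm_width} and Corollary~\ref{cor_oneshot} reach the same predictor by a different training procedure, with none of these conditions and with $K$ labels.

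\section{Detailed Discussions: How GF Finds the Hidden Classes}\label{sec_proofs}

\subsection{Proof of Neural Collapse from Specialized Neurons}\label{ssec_nc}
We prove Theorem~\ref{thm_nc}. Neurons that are active on several classes prevent the loss from splitting into one linear problem per class. However, by \eqref{eq_gf} and \eqref{eq_cone}, the other classes can only lower the alignment of $\bv_j$ with class $k$. A specialized neuron is free of this interference, so it bounds the growth of all the others.

Let $B=\max_j\|\w_j(0)-\bv_j(0)\|$, and write $a_{ij}=\sigma(\ip{\hx_i}{\w_j})$ and $b_{ij}=\ip{\hx_i}{\bv_j}$. Suppose that neuron $j_k$ is specialized to class $k$ at time $t_0$. Put $\p_k=(\w_{j_k}+\bv_{j_k})/2$ and $\zeta_i=\ip{\hx_i}{\p_k}>0$ for $i\in\I_k$. For $t\geq t_0$,
\begin{equation}\label{eq_p}
\ddt\p_k=\sum_{i\in\I_k}\nu_i\zeta_i\hx_i.
\end{equation}
\begin{lemma}[Comparison]\label{lem_comp}
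For every $j\in[h]$, the ratio $r_{jk}(t)=\max_{i\in\I_k}\sigma(b_{ij}+B)/\zeta_i$ is nonincreasing on $[t_0,\infty)$, and $a_{ij}\leq r_{jk}\zeta_i$ for all $i\in\I_k$.
\end{lemma}
\begin{proof}
By \eqref{eq_tied}, $a_{ij}\leq\sigma(b_{ij}+B)\leq r_{jk}\zeta_i$. The function $r_{jk}$ is the maximum of $0$ and the locally absolutely continuous functions $(b_{ij}+B)/\zeta_i$. Almost everywhere, its derivative equals that of any function attaining the maximum. If the one with index $i$ does, then dropping the nonpositive contributions of the other classes gives
\[
\zeta_i\,\ddt r_{jk}=\ddt b_{ij}-r_{jk}\ddt\zeta_i\leq\sum_{i'\in\I_k}\nu_{i'}\ip{\hx_i}{\hx_{i'}}\big(a_{i'j}-r_{jk}\zeta_{i'}\big)\leq0.\qedhere
\]
\end{proof}
Now choose $t_0$ so that all $K$ neurons $j_k$ are specialized, and put $N_k=\|\p_k\|$ and $s=\sqrt{\log t}$. In this subsection, the constants $c,C>0$ may depend on the trajectory but not on $t$, and asymptotic notation refers to $t\to\infty$.

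\myparagraph{All classes grow at the same rate} Let $S_k=\int_{t_0}^t\sum_{i\in\I_k}\nu_i\zeta_i$. By \eqref{eq_cone}, $\zeta_i\geq\zeta_i(t_0)+\mu S_k$ and $N_k\leq N_k(t_0)+S_k$. Hence
\begin{equation}\label{eq_zeta}
cN_k\leq\zeta_i\leq N_k\quad(i\in\I_k),\qquad S_k\leq N_k/\mu.
\end{equation}
Consider $q_i=\|\x_i\|^2\sum_ja_{ij}b_{ij}$ for $i\in\I_k$. Every summand satisfies
\[
-B^2/4\leq a_{ij}(a_{ij}-B)\leq a_{ij}b_{ij}\leq r_{jk}(t_0)^2\zeta_i^2,
\]
and the summand $j=j_k$ is at least $\zeta_i^2-B^2/4$. Thus $cN_k^2-C\leq q_i\leq CN_k^2$. Since $\ddt N_k^2=2\sum_{i\in\I_k}\nu_i\zeta_i^2$ and $N_k\geq N_k(t_0)>0$, \eqref{eq_lambda} gives $ce^{-CN_k^2}\leq\ddt N_k^2\leq Ce^{-cN_k^2}$. Integrating yields $N_k=\Theta(s)$ for every $k$.

\myparagraph{Inter-class separation and directional collapse via comparison} Fix $j$ and let $\bar r_{jk}=\lim_{t\to\infty}r_{jk}(t)\geq0$. Define
\[
\z_k=\int_{t_0}^t\sum_{i\in\I_k}\nu_ia_{ij}\hx_i,\qquad\z_k'=\int_{t_0}^t\sum_{i\in\I_k}\nu_i(r_{jk}\zeta_i-a_{ij})\hx_i.
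\]
Both vectors lie in $\cone_k$ by Lemma~\ref{lem_comp}, and $\bv_j=\bv_j(t_0)+\sum_k\z_k$. The path of $\p_k$ up to time $t$ has length at most $S_k=O(s)$. Therefore
\begin{equation}\label{eq_zz}
\z_k+\z_k'=\int_{t_0}^tr_{jk}\,\ddt\p_k=\bar r_{jk}\p_k+o(s).
\end{equation}
If $\bar r_{jk}=0$ for all $k$, we take the inner product of \eqref{eq_zz} with any $\hx_i$, $i\in\I_k$. By \eqref{eq_cone} this gives $\z_k=o(s)$ for all $k$, so $\bv_j=o(s)$.

Suppose instead that $\bar r_{jk}>0$ for some $k$. At each time, let $i\in\I_k$ attain the maximum in $r_{jk}$. Then $b_{ij}=r_{jk}\zeta_i-B=\bar r_{jk}\zeta_i+o(s)$. On the other hand, \eqref{eq_zz} and \eqref{eq_cone} give
\[
b_{ij}\leq\bar r_{jk}\zeta_i-\mu\|\z_k'\|-\mu\sum_{k'\neq k}\|\z_{k'}\|+o(s).
\]
Hence $\z_k'$ and all $\z_{k'}$ with $k'\neq k$ are $o(s)$, and so $\bv_j=\bar r_{jk}\p_k+o(s)$. This cannot hold for two classes $k\neq k'$, since for $i\in\I_k$ we have $\ip{\hx_i}{\p_k}\geq cs$, while $\ip{\hx_i}{\p_{k'}}$ is nonincreasing.

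The vectors $\br_k=(\bar r_{jk})_{j\in[h]}$ therefore have disjoint supports. They are nonzero because $\bar r_{j_kk}=1$. Together with \eqref{eq_tied}, we have shown
\begin{equation}\label{eq_rank}
\V=\sum_k\p_k\br_k^\top+o(s),\qquad\W=\sum_k\p_k\br_k^\top+o(s).
\end{equation}
For $i\in\I_k$, the neurons outside the support of $\br_k$ have $a_{ij}=o(s)$ and $b_{ij}=O(s)$. It follows from \eqref{eq_lambda} that
\begin{equation}\label{eq_loglambda}
-\log\lambda_i=q_i+O(1)=\|\br_k\|^2\ip{\x_i}{\p_k}^2+o(s^2),\qquad i\in\I_k.
\end{equation}

\myparagraph{Directions and scales via max-margin bias} Write \eqref{eq_p} as $\ddt\p_k=\sum_{i\in\I_k}\pi_i\x_i$, where $\pi_i=\lambda_i\ip{\x_i}{\p_k}>0$. At each time, some $i_*\in\I_k$ has $0<\ip{\x_{i_*}}{\p_k}\leq\gamma_kN_k$. Fix $\eta>0$. By \eqref{eq_zeta} and \eqref{eq_loglambda}, every $i\in\I_k$ with $\ip{\x_i}{\p_k}\geq(\gamma_k+\eta)N_k$ has $\pi_i=o(\pi_{i_*})$. As $\eta$ is arbitrary,
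\[
\ddt N_k\leq(\gamma_k+o(1))\sum_{i\in\I_k}\pi_i,\qquad\text{whereas}\qquad\ddt\ip{\bu_k}{\p_k}\geq\gamma_k\sum_{i\in\I_k}\pi_i.
\]
The integral of $\sum_i\pi_i$ diverges because $N_k\to\infty$. Thus $\liminf_t\ip{\bu_k}{\p_k}/N_k\geq1$, that is, $\p_k/N_k\to\bu_k$.

Finally, put $\psi=\|\br_k\|^2\gamma_k^2N_k^2$. From $\ddt N_k^2=2\sum_{i\in\I_k}\lambda_i\ip{\x_i}{\p_k}^2$ and \eqref{eq_loglambda} we get $\ddt\psi=e^{-(1+o(1))\psi}$, so $\psi=(1+o(1))\log t$. Substituting into \eqref{eq_rank} proves \eqref{eq_limit} with $\bar\bphi_k=\br_k/\|\br_k\|$. The three NC properties follow, since $\ip{\bu_k}{\x_i}<0$ for $i\notin\I_k$.\hfill$\square$

\subsection{Proof of Specialization from Random Initialization}\label{ssec_width}
We prove Theorem~\ref{thm_width} from three lemmas, whose proofs are in Appendix~\ref{app_width}. Under Assumption~\ref{assump_init}, the rescaled neurons $\bom_j=\w_j/\epsilon$ satisfy
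\begin{equation}\label{eq_omega}
\ddt\bom_j=\sum_{i=1}^n\nu_i\,\sigma(\ip{\hx_i}{\bom_j})\hx_i,\quad\bom_j(0)=\g_j,\qquad q_i=\epsilon^2\|\x_i\|^2\sum_{j=1}^h\sigma(\ip{\hx_i}{\bom_j})^2.
\end{equation}
The difficulty is that the weights $\nu_i(t)$ depend on all the $\g_j$, so they are not independent of any neuron that we single out. We will bound them deterministically and choose the neuron afterwards. Set
\[
L=\log(8Knh/\delta),\qquad Z=\sqrt{2L},\qquad H=\log(hL),\qquad A=1+\mu^{-1}\log(2Z+4).
\]
The first two lemmas are deterministic statements on the event
\begin{equation}\label{eq_event}
|\ip{\hx_i}{\g_j}|\leq Z,\qquad\forall i\in[n],\ j\in[h].
\end{equation}

\myparagraph{Exposure and defect} Define the \emph{exposure} of sample $i$ as $\Lambda_i(t)=\int_0^t\nu_i$. The exposure of a class is the sum over its samples, and $T_k$ denotes the time at which the exposure of class $k$ reaches $A$. The \emph{defect}
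\[
c_{ij}^k=\sigma\big(2-y_{ik}\ip{\hx_i}{\g_j}\big)
\]
measures how far neuron $j$ starts from responding to sample $i$ as a neuron of class $k$ should. A neuron may start with the wrong sign on many samples, as long as those samples receive little exposure.
\begin{lemma}[Small weighted defect implies specialization]\label{lem_defect}
Assume \eqref{eq_event}. If $T_k<\infty$ and $\sum_{i=1}^n\Lambda_i(T_k)c_{ij}^k\leq1/4$, then
\begin{equation}\label{eq_spec}
y_{ik}\ip{\hx_i}{\bom_j(T_k)}\geq1,\qquad\forall i\in[n].
\end{equation}
\end{lemma}

\myparagraph{Structure of the exposure} A large class can accumulate much exposure before a small class reaches its time $T_k$. Most of it is accumulated while the network output on the large class is small, and during that period the loss treats its samples almost equally. Only a logarithmic amount can be concentrated on particular samples.
\begin{lemma}[Exposure is nearly uniform]\label{lem_budget}
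Assume \eqref{eq_event}. Then all $T_k$ are finite, and there is $C_0=C_0(\mu,X_{\min},X_{\max})\geq2$ with the following property. Suppose that either $T_{k'}\geq T_k$, or some neuron satisfies \eqref{eq_spec} for class $k'$ at time $T_{k'}$. Then there are $\Lambda_i'\geq0$ such that
\[
\Lambda_i(T_k)\leq\frac{C_0mH}{n_{k'}}+\Lambda_i'\quad(i\in\I_{k'}),\qquad\sum_{i\in\I_{k'}}\Lambda_i'\leq C_0H.
\]
\end{lemma}

\myparagraph{A good neuron for every exposure} The last lemma holds simultaneously for all exposures of this form, which removes the need for independence.
\begin{lemma}\label{lem_random}
Under \eqref{eq_width}, the following holds together with \eqref{eq_event}, with probability at least $1-\delta$. For every $k$ and every nonnegative $\Lambda'\in\R^n$ with $\sum_i\Lambda_i'\leq KC_0H$, there is $j\in[h]$ with
\[
\sum_{k'=1}^K\sum_{i\in\I_{k'}}\Big(\frac{C_0mH}{n_{k'}}+\Lambda_i'\Big)c_{ij}^k\leq\frac14.
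\]
\end{lemma}
\begin{proof}[Proof of Theorem~\ref{thm_width}]
Work on the event of Lemma~\ref{lem_random}. We show by induction, in increasing order of $T_k$, that each class $k$ has a neuron satisfying \eqref{eq_spec}. By the induction hypothesis, Lemma~\ref{lem_budget} applies to every $k'\in[K]$. It yields a vector $\Lambda'$ with $\sum_i\Lambda_i'\leq KC_0H$. Lemma~\ref{lem_random} then gives a neuron $j$ with $\sum_i\Lambda_i(T_k)c_{ij}^k\leq1/4$, and Lemma~\ref{lem_defect} gives \eqref{eq_spec}. Since $\bv_j=\w_j$, this neuron is specialized to class $k$. Theorem~\ref{thm_nc} now applies.
\end{proof}
The uniform part of the exposure also explains Theorem~\ref{thm_lower}, which is proved in Appendix~\ref{app_lower}. A neuron whose component along $\x_0$ equals $R$ occurs with probability about $e^{-R^2/2}$, and it is active on about $Ne^{-R^2/(2\beta)}$ samples of the large class. If $h\leq N^{\beta-\eta}$, this number is large for every neuron, and the large class captures them all.

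\myparagraph{Limitations of current analysis} The constant in \eqref{eq_width} deteriorates quickly as $\mu\to0$, and $\mu\leq1/(K-1)$, so the width bound is informative mainly for a fixed number of classes. We prove optimality of the exponent of $m$, but not of the logarithmic factor. Theorem~\ref{thm_width} uses a tied initialization; for independent layers we obtain only the polynomial bound in Appendix~\ref{app_remarks}. Finally, our results concern the loss \eqref{eq_loss}. They do not cover squared reconstruction error, which rewards retaining intra-class variability.

\section{Conclusion}
We showed that NC on orthogonally separable data does not require labels. GF on a loss that only aligns each output with its own input finds the hidden classes, collapses them onto orthogonal rays, and selects the same neuron directions as supervised training. We also determined the sharp exponent with which imbalance and small initialization increase the necessary width. It remains open how this width depends on $K$, and whether contrastive objectives select the same directions.

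\appendix

\section{Additional Remarks and Related Works}\label{app_remarks}
\myparagraph{Independent layers} Let $\W(0)$ and $\V(0)$ be independent, each with i.i.d.\ centered Gaussian entries of any positive variance. Take $R=(1+\sqrt{2(1-\kappa^2)\log(2n)})/\kappa$. Conditioned on $\ip{\bm d_k}{\g}\geq R$, a standard Gaussian vector satisfies $y_{ik}\ip{\hx_i}{\g}>0$ for all $i$ with probability at least $1/2$, by a union bound. The conditioning event has probability at least $c\,n^{-\beta-\eta/2}$. Applying this to both layers, a neuron is specialized to class $k$ at time zero with probability at least $c\,n^{-2\beta-\eta}$. Hence Theorem~\ref{thm_nc} applies with probability $1-\delta$ when $h\geq C(\eta,\kappa)\,n^{2\beta+\eta}\log(K/\delta)$.

\myparagraph{Role of the data assumption} Suppose that a labeled dataset has no orthogonal pair of inputs and that its labels violate Assumption~\ref{assump_data}. Then it contains a positively correlated pair with different labels, or a negatively correlated pair with the same label. When a wide network is trained on this pair alone, Theorem~\ref{thm_width} shows that it merges the pair in the first case ($K=1$) and separates it in the second ($K=2$). Among datasets with no orthogonal pair, orthogonal separability is thus exactly the condition under which label-free collapse agrees with the labels on every subsample.

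\myparagraph{Global optimality} The following dual-certificate argument is in the spirit of the one of Wang and Pilanci~\citep{wangpilanci} for binary classification.
\begin{proposition}
The limit $\bar\btheta$ in \eqref{eq_limit} minimizes $\|\W\|_F^2+\|\V\|_F^2$ subject to $q_i\geq1$ for all $i$, among networks of any width.
\end{proposition}
\begin{proof}
At $\bar\btheta$ we have $q_i=\ip{\bu_k}{\x_i}^2/\gamma_k^2\geq1$ for $i\in\I_k$, and the objective equals $2\sum_k\gamma_k^{-2}$. Write $\bu_k/\gamma_k=\sum_{i\in\I_k}\alpha_i\x_i$, where $\alpha_i\geq0$ vanishes unless $\ip{\bu_k}{\x_i}=\gamma_k$. Then $\sum_{i\in\I_k}\alpha_i=\gamma_k^{-2}$. For any $\w$, put $a_i=\sigma(\ip{\x_i}{\w})$ and $\z(\w)=\sum_i\alpha_ia_i\x_i$. By Assumption~\ref{assump_data},
\[
\|\z(\w)\|^2\leq\sum_k\sum_{i,i'\in\I_k}\alpha_i\alpha_{i'}\ip{\x_i}{\x_{i'}}\frac{a_i^2+a_{i'}^2}{2}=\sum_i\alpha_ia_i^2=\ip{\w}{\z(\w)},
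\]
so $\|\z(\w)\|\leq\|\w\|$. Every feasible network therefore satisfies
\[
\sum_k\gamma_k^{-2}\leq\sum_i\alpha_iq_i=\sum_j\ip{\bv_j}{\z(\w_j)}\leq\tfrac12\big(\|\W\|_F^2+\|\V\|_F^2\big).\qedhere
\]
\end{proof}

\subsection{Additional related works}
\myparagraph{Unsupervised feature learning} Normalized linear Hebbian learning extracts a principal component~\citep{oja}. Under generative data models, suitably initialized autoencoders recover mixture or dictionary parameters~\citep{nguyen}, and contrastive training of ReLU networks learns latent patterns~\citep{wen,tian}. These works do not identify a max-margin limit or compare it with that of supervised training.

\myparagraph{Width and initialization scale} That small initialization can obstruct training was shown for regression by Boursier and Flammarion~\citep{boursier}. Logarithmic width is known to suffice for supervised regression on orthogonal or weakly interacting inputs~\citep{dana,town}.

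\myparagraph{Proof techniques} Lemma~\ref{lem_comp} adapts the classical ratio comparison for cooperative systems~\citep{smith}. The last step of Section~\ref{ssec_nc} uses the familiar concentration of exponential weights on support vectors~\citep{soudry,ji}. The exponent $\beta$ also governs orthant probabilities of Gaussian vectors with common correlation $\kappa^2$~\citep{pinasco}.

\section{Specialization from Random Initialization}\label{app_width}
In this appendix, $C$ denotes constants that depend only on $\mu,X_{\min},X_{\max}$, and in the proof of Lemma~\ref{lem_random} also on $\kappa$ and $\eta$. Since $L>2$, we have $H\geq\log2$ and $1\leq A\leq CH$.

We first record a growth bound. The other classes contribute nonpositively to $\ddt\ip{\hx_i}{\bom_j}$ for $i\in\I_k$. Hence $M(t)=\max_{i\in\I_k}\sigma(\ip{\hx_i}{\bom_j(t)})$ satisfies $M(t)\leq M(0)+\int_0^tM\sum_{i\in\I_k}\nu_i$, and Gr\"onwall's inequality gives
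\begin{equation}\label{eq_gronwall}
M(t)\leq M(0)\exp\Big(\sum_{i\in\I_k}\Lambda_i(t)\Big).
\end{equation}

\subsection{Proof of Lemma \ref{lem_defect}}
Drop the indices $j$ and $k$ from $\bom_j$, $\g_j$ and $c_{ij}^k$. Integrating \eqref{eq_omega} gives $\bom=\g+\z+\z'$, where $\z\in\cone_k$ is the contribution of class $k$ and $\z'$ is that of the other classes. Let $S(t)=\int_0^t\sum_{i\in\I_k}\nu_i\sigma(\ip{\hx_i}{\bom})$ be the mass of $\z$.

As long as $\|\z'\|\leq1/2$, every $i\notin\I_k$ satisfies $\sigma(\ip{\hx_i}{\bom})\leq\sigma(\ip{\hx_i}{\g}+1/2)\leq c_i$. For $t\leq T_k$ this implies $\|\z'\|\leq\sum_i\Lambda_i(T_k)c_i\leq1/4$. By continuity, $\|\z'\|\leq1/4$ on all of $[0,T_k]$.

Let $\mathcal G=\{i\in\I_k:\ip{\hx_i}{\g}\geq1\}$. The other samples of class $k$ have $c_i>1$, so $\sum_{i\in\mathcal G}\Lambda_i(T_k)\geq A-1/4$. For $i\in\mathcal G$ and $t\leq T_k$, \eqref{eq_cone} gives $\ip{\hx_i}{\bom}\geq1/2+\mu S$. Therefore
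\[
\ddt\big(\tfrac12+\mu S\big)\geq\mu\big(\tfrac12+\mu S\big)\sum_{i\in\mathcal G}\nu_i,\qquad\text{so}\qquad\tfrac12+\mu S(T_k)\geq\tfrac12e^{\mu(A-1)}=Z+2.
\]
By \eqref{eq_event} and \eqref{eq_cone}, $y_{ik}\ip{\hx_i}{\bom(T_k)}\geq-Z-\frac12+\mu S(T_k)\geq1$ for all $i$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem_budget}}
Set $U=Ze^A$, $F=X_{\max}^2hU^4/\mu^2$ and $Q=\epsilon^2F$. Note that $F\geq X_{\max}^2$ and $\log F\leq CH$. By \eqref{eq_gronwall}, for every class $k$,
\begin{equation}\label{eq_U}
\sigma(\ip{\hx_i}{\bom_j(t)})\leq U,\qquad i\in\I_k,\ j\in[h],\ t\leq T_k.
\end{equation}
Hence $q_i\leq Q$ and $\nu_i\geq X_{\min}^2e^{-Q}$ for these $i$ and $t$, which gives
\begin{equation}\label{eq_T}
T_k\leq\frac{Ae^Q}{n_kX_{\min}^2}<\infty.
\end{equation}
If $T_{k'}\geq T_k$, take $\Lambda_i'=\Lambda_i(T_k)$, whose sum over $\I_{k'}$ is at most $A\leq CH$.

Now let $T_{k'}<T_k$, and let $\bom_*$ satisfy \eqref{eq_spec} for class $k'$. For $t\geq T_{k'}$ and $i\in\I_{k'}$, put
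\[
\zeta_i=\ip{\hx_i}{\bom_*},\qquad S=\int_{T_{k'}}^t\sum_{i\in\I_{k'}}\nu_i\zeta_i,\qquad Y=1+\mu S.
\]
By \eqref{eq_cone}, \eqref{eq_spec} and \eqref{eq_U}, we have $Y\leq\zeta_i\leq U+S\leq UY/\mu$. Lemma~\ref{lem_comp}, applied from time $T_{k'}$ with $B=0$, gives $\sigma(\ip{\hx_i}{\bom_j})\leq U\zeta_i$ for all $j$. Thus
\begin{equation}\label{eq_qY}
\epsilon^2X_{\min}^2Y^2\leq q_i\leq\epsilon^2FY^2\quad(i\in\I_{k'}),\qquad\sum_{i\in\I_{k'}}\nu_i\leq\frac1\mu\ddt\log Y.
\end{equation}
Since $Y$ is nondecreasing, $[T_{k'},T_k]$ splits into three consecutive intervals, some of which may be empty.

\myparagraph{Interval 1: $\epsilon^2FY^2<1$} Suppose this interval is nonempty, so that $Q<1$, and let $\Delta$ be its length. On it $q_i\leq1$, so $X_{\min}^2/e\leq\nu_i\leq X_{\max}^2$ for $i\in\I_{k'}$. By \eqref{eq_T}, $n_{k'}\Delta\leq CA\,n_{k'}/n_k$. By \eqref{eq_qY}, we also have
\[
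n_{k'}\Delta\,X_{\min}^2/e\leq\frac1\mu\log\frac1{\epsilon\sqrt F}\leq C\Big(1+\log_+\frac1\epsilon\Big).
\]
Together these give $n_{k'}\Delta\leq CmA$. Each sample of class $k'$ therefore receives exposure at most $X_{\max}^2\Delta\leq CmH/n_{k'}$ on this interval.

\myparagraph{Interval 2: $\epsilon^2FY^2\geq1$ and $\epsilon^2X_{\min}^2Y^2<Q+\log n$} Here
\[
\max\{\epsilon^2,1/F\}\leq\epsilon^2Y^2\leq(\epsilon^2F+\log n)/X_{\min}^2.
\]
So $Y^2$ grows by a factor of at most $F(1+\log n)/X_{\min}^2\leq FL/X_{\min}^2$. By \eqref{eq_qY}, class $k'$ receives total exposure at most $CH$.

\myparagraph{Interval 3: the remainder} Here $q_i\geq Q+\log n$, so $\sum_{i\in\I_{k'}}\nu_i\leq2X_{\max}^2e^{-Q}$. By \eqref{eq_T}, class $k'$ receives total exposure at most $CA\leq CH$.

\medskip
To finish, let $\Lambda_i'$ be the exposure of sample $i$ on $[0,T_{k'}]$ and on Intervals 2 and 3.\hfill$\square$

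\subsection{Proof of Lemma \ref{lem_random}}
Define
\[
\Gamma=KC_0H\geq1,\qquad\rho=\frac1{48m\Gamma},\qquad\tau=\sqrt{1-\kappa^2},\qquad R=\frac{2+\tau\sqrt{2\log(4/\rho)}}{\kappa},
\]
and let $p$ be the probability that a standard Gaussian variable is at least $R$.

\myparagraph{The width is large enough} We claim that \eqref{eq_width} implies
\begin{equation}\label{eq_hp}
hp\geq32L\Gamma.
\end{equation}
Since $\tau^2/\kappa^2=\beta$, we have $R^2/2=\beta\log(1/\rho)+O(\sqrt{\log(1/\rho)})$. The Gaussian tail estimate then gives $p\geq c_{\eta'}\rho^{\beta+\eta'}$ for every $\eta'>0$. So \eqref{eq_hp} holds once $h\geq C_{\eta'}m^{\beta+\eta'}LH^{1+\beta+\eta'}$.

Put $L_0=\log(2n/\delta)\geq\log2$. Since $K\leq1+1/\mu$, we have $L\leq CL_0\log(2h)$. Hence $LH^{1+\beta+\eta'}\leq C_{\eta'}L(hL)^{\eta'}\leq C_{\eta'}L_0^{1+\eta'}h^{2\eta'}$. It thus suffices that $h^{1-2\eta'}\geq C_{\eta'}m^{\beta+\eta'}L_0^{1+\eta'}$. This follows from \eqref{eq_width} when $\eta'$ is small enough in terms of $\eta$ and $\beta$.

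\myparagraph{Defects of well-aligned neurons} Fix $k$, write $c_{ij}=c_{ij}^k$, and let $\mathcal E_j$ be the event $\ip{\bm d_k}{\g_j}\geq R$. On $\mathcal E_j$ we have $y_{ik}\ip{\hx_i}{\g_j}\geq\kappa R+G_{ij}$, where $G_{ij}$ is a centered Gaussian variable of variance at most $\tau^2$, independent of $\ip{\bm d_k}{\g_j}$. If $\tau=0$, then $c_{ij}=0$ on $\mathcal E_j$. Otherwise, for $z\geq0$,
\[
\PP(c_{ij}>z\mid\mathcal E_j)\leq\exp\Big(-\frac{(z+\kappa R-2)^2}{2\tau^2}\Big)\leq\frac\rho4e^{-z^2/2}.
\]
As $\int_0^\infty e^{z-z^2/2}\,\mathrm dz<4$, in both cases we obtain
\begin{equation}\label{eq_mgf}
\EE[c_{ij}\mid\mathcal E_j]\leq\EE[e^{c_{ij}}-1\mid\mathcal E_j]\leq\rho.
\end{equation}

\myparagraph{Candidates} Let $\mathcal J$ be the set of $j$ for which $\mathcal E_j$ holds and $\sum_{k'}n_{k'}^{-1}\sum_{i\in\I_{k'}}c_{ij}\leq2K\rho$. By \eqref{eq_mgf} and Markov's inequality, each $j$ belongs to $\mathcal J$ with probability at least $p/2$, independently of the others. By the Chernoff bound and \eqref{eq_hp}, $|\mathcal J|\geq hp/4$ except with probability $e^{-hp/16}\leq e^{-L}$.

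Moreover, \eqref{eq_mgf} gives $\EE\exp(\sum_jc_{ij}\bm1_{\mathcal E_j})\leq e^{hp\rho}$. For each $i$, we thus have $\sum_{j\in\mathcal J}c_{ij}\leq hp\rho+L$ except with probability $e^{-L}$. The event \eqref{eq_event} fails with probability at most $2nhe^{-L}$. A union bound over $i$ and $k$ shows that all of these estimates hold except with probability $(2nh+Kn+K)e^{-L}\leq\delta$.

\myparagraph{Averaging} On this event, take any admissible $\Lambda'$. Then
\[
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\sum_i\Lambda_i'c_{ij}\leq\Gamma\Big(4\rho+\frac{4L}{hp}\Big)\leq4\Gamma\rho+\frac18,
\]
so some $j\in\mathcal J$ has $\sum_i\Lambda_i'c_{ij}\leq4\Gamma\rho+1/8$. By the definition of $\mathcal J$, the uniform part of the exposure contributes at most $C_0mH\cdot2K\rho=2m\Gamma\rho$ for this $j$. The total is at most $6m\Gamma\rho+1/8=1/4$.\hfill$\square$

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}
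Distinct inputs of the large class have inner product $\kappa^2$, and inputs of different classes have inner product $-\kappa$. The directions $\pm\e_0$ give the margin $\kappa$.

Let $\tau=\sqrt{1-\kappa^2}$ and $R=\sqrt{(2\beta-\eta)\log N}$, and write $g_{ji}$ for the $i$-th coordinate of $\g_j$. With probability tending to one, the following hold for all $j\in[h]$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0cm]
\item $|g_{j0}|\leq R$;
\item $|\ip{\x_i}{\g_j}|\leq\log N$ for all $i$;
\item the set $\mathcal G_j=\{i\in[N]:\tau g_{ji}\geq\kappa R+1\}$ has at least $N^{\eta/(4\beta)}$ elements.
\end{enumerate}
Indeed, (a) fails with probability at most $2he^{-R^2/2}\leq2N^{-\eta/2}$, and (b) fails with probability at most $2h(N+1)e^{-(\log N)^2/2}$. For (c), each $i$ belongs to $\mathcal G_j$ independently with probability
\[
\exp\Big(-(1+o(1))\frac{R^2}{2\beta}\Big)=N^{-1+\eta/(2\beta)+o(1)},
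\]
so the Chernoff bound and a union bound over $h\leq N^\beta$ neurons apply.

Assume (a)--(c) and let $N$ be large. The inputs have unit norm, so $\nu_i=\lambda_i\leq1$. By \eqref{eq_gronwall} and (b), for $t\leq1/2$ and $i\in[N]$,
\[
q_i\leq h\epsilon^2e^N\log^2N\leq he^{-N}\log^2N\leq1,\qquad\text{hence}\qquad\lambda_i\geq1/e.
\]
Fix $j$, and let $\omega_0,\dots,\omega_N$ be the coordinates of $\bom_j$. By \eqref{eq_omega}, $\omega_1,\dots,\omega_N$ are nondecreasing, and
\[
\ddt\omega_0=\kappa\sum_{i=1}^N\lambda_i\,\sigma(\kappa\omega_0+\tau\omega_i)-\lambda_0\,\sigma(-\omega_0).
\]
Whenever $t\leq1/2$ and $\omega_0\geq-R$, every $i\in\mathcal G_j$ has $\kappa\omega_0+\tau\omega_i\geq1$. At such times,
\[
\ddt\omega_0\geq\frac\kappa eN^{\eta/(4\beta)}-R>2R.
\]
Since $\omega_0(0)\geq-R$, this bound holds throughout $[0,1/2]$, and so $\omega_0(1/2)>0$. Whenever $\omega_0>0$ we have $\ddt\omega_0\geq0$, so $\omega_0$ stays positive afterwards. Thus $\ip{\x_0}{\w_j(t)}<0$ for all $j$ and all $t\geq1/2$.\hfill$\square$

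\end{document}
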